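\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Service-time variability and the busy-period maximum in preemptive LCFS queues with renewal arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For batch Poisson arrivals and the LCFS preempt-resume discipline, Koole, Nuyens and Righter showed that decreasing the service times in the Laplace-transform order makes the maximum queue length in a busy period stochastically smaller. We show that, for single renewal arrivals, this comparison holds if and only if the interarrival time is a mixture of exponentials. If the interarrival time merely has a decreasing failure rate, the comparison holds for the increasing concave order, so more variable service times still give a smaller maximum. Both positive results allow geometric batches. The first also allows arbitrary batches if the interarrival time or one of the two service times is exponential. We extend the comparison for preempt-repeat service with resampling to renewal arrivals as well. Without resampling, we show that the convex comparison stated earlier for Poisson arrivals is false, and we give a corrected condition.
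\end{abstract}

\noindent\textbf{AMS Subject Classification}: Primary 60K25, Secondary 60E15, 90B22.

\medskip
\noindent\textbf{Keywords}: maximum queue length, busy period, LCFS, renewal arrivals, complete monotonicity, decreasing failure rate, stochastic orderings

\section{Introduction}

A buffer with $n$ places overflows during a busy period exactly when the maximum queue length $M$ in the corresponding busy period of the unlimited system exceeds $n$. To size a buffer one therefore wants to know how $M$ responds to the service-time distribution, and one wants to know this for traffic that is burstier than Poisson.

Let $M$ and $M'$ be the busy-period maxima of two single-server queues with the same discipline and arrival process, and with generic service times $S$ and $S'$. Koole, Nuyens and Righter (2005), called KNR below, studied three preemptive LCFS (last-come first-served) disciplines with batch Poisson arrivals.\footnote{Statements and theorem numbers refer to the version arXiv:math/0403318.} Their main result, Theorem 3.4, is that under preempt-resume service
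\begin{equation}\label{knr}
S'\leq_{LT}S\quad\Longrightarrow\quad M'\leq_{st}M .
\end{equation}
We consider the $GI^X/G/1$ queue, with generic interarrival time $T$ and batch size $X$, and prove the following. The orders and distribution classes are defined in Section 2, and geometric batches include single arrivals.

\begin{description}
\item[(i)] \emph{Preempt-resume.} Let $X$ be geometric. If $T$ is a mixture of exponentials, then (\ref{knr}) holds. If $T$ has a decreasing failure rate (DFR), then $S'\leq_{icv}S$ implies $M'\leq_{st}M$. For single arrivals, (\ref{knr}) holds for all pairs $S,S'$ \emph{only} if $T$ is a mixture of exponentials, and neither order can be weakened on its class of arrival processes. For arbitrary $X$, (\ref{knr}) holds if $T$ is a mixture of exponentials and at least one of $T$, $S$, $S'$ is exponential. This last statement contains the theorem of KNR.

\item[(ii)] \emph{Preempt-repeat with resampling.} Let $X$ be arbitrary. If $T$ is a mixture of exponentials, then (\ref{knr}) holds. If $T$ has a concave distribution function, then $S'\leq_{icv}S$ implies $M'\leq_{st}M$.

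\item[(iii)] \emph{Preempt-repeat without resampling.} For single Poisson arrivals and stable queues, if $S'\geq_{cx}S$ and the two distributions differ, then $M$ and $M'$ are never stochastically ordered. So Theorem 3.9 of KNR does not hold as stated. We give a valid sufficient condition for batch Poisson arrivals.
\end{description}

By (i), the benefit of variable service times extends, for example, to single arrivals with hyperexponential or Pareto (Lomax) interarrival times, and with gamma or Weibull interarrival times of shape at most one.

KNR use a recursion for the numbers $P(M\leq n)$. With renewal arrivals that recursion does not close. Each sub-busy period leaves behind a residual interarrival time, which depends on its maximum and on the service-time distribution. We keep their device of measuring time by the service given to one customer, but we change the service times one customer at a time, as in Lindeberg's replacement method. The effect of one change turns out to be governed by a single random variable, the idle time accumulated before a first overflow.

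Earlier work on preemptive LCFS queues with non-Poisson arrivals mostly concerns other quantities. Fakinos (1981) and Yamazaki (1982) showed that under preempt-resume service the stationary queue length at arrivals is geometric; see also N\'u\~nez-Queija (2001). Whitt (1984) found that for mixtures of two exponential interarrival times, the service-time distribution with given mean that minimizes the mean delay maximizes the probability of delay. This is closely related to the remark after Lemma \ref{rate}. Asmussen and Glynn (2017) studied the stability of the preempt-repeat disciplines. For non-preemptive service and batch Poisson arrivals, variability increases the loss probability; see Miyazawa (1990) and Miyazawa and Shanthikumar (1991). We know of no earlier extension of (\ref{knr}) beyond Poisson arrivals.

Section 2 contains the definitions and a lemma on geometric sums. Section 3 treats the three disciplines in turn, and Section 4 gives three worked examples.

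\section{Preliminaries}

Random variables in this section are nonnegative, and test functions are defined on $[0,\infty)$. The words increasing and decreasing are used in the weak sense.

\begin{definition}
We write $V'\leq_{st}V$ if $P(V'>x)\leq P(V>x)$ for all $x$, and $V'\leq_{LT}V$ if $Ee^{-\theta V'}\geq Ee^{-\theta V}$ for all $\theta>0$. For variables with finite means, we write $V'\leq_{cx}V$ (respectively $V'\leq_{icv}V$) if $E\phi(V')\leq E\phi(V)$ for all convex (respectively increasing concave) functions $\phi$.
\end{definition}

We have $V'\geq_{cx}V\Rightarrow V'\leq_{icv}V\Rightarrow V'\leq_{LT}V$. The relation $V'\leq_{icv}V$ is equivalent to $E(V'\wedge c)\leq E(V\wedge c)$ for all $c>0$. The relation $V'\geq_{cx}V$ is equivalent to the existence of a coupling with $E[V'\,|\,V]=V$. See Shaked and Shanthikumar (2007).

\begin{definition}
Let $0<V<\infty$ almost surely. Then $V$ is a mixture of exponentials, or CM (completely monotone), if $P(V>x)=\int e^{-\lambda x}\alpha(d\lambda)$ for a probability measure $\alpha$ on $(0,\infty)$. It is DFR if $P(V>x)$ is positive and log-convex on $[0,\infty)$.
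\end{definition}

By H\"older's inequality, sums and integrals of log-convex functions are log-convex. Hence a CM variable is DFR, and a DFR variable has a convex tail. The orders will enter through the inequality
\begin{equation}\label{shift}
EH(S'+y)\geq EH(S+y)\qquad\text{for all }y\geq0 .
\end{equation}
It holds if $S'\leq_{LT}S$ and $H$ is a nonnegative multiple of a CM tail. It also holds if $S'\leq_{icv}S$ and $H$ is bounded, decreasing and convex.

We use two classical representation theorems.

\begin{description}
\item[(B)] (Bernstein; see Widder, 1941, Chapter IV.) Let $f$ be bounded and right-continuous on $[0,\infty)$, with $\sum_{i=0}^k(-1)^i\binom ki f(x+ih)\geq0$ for all $k\geq0$, $x\geq0$ and $h>0$. Then $f$ is the Laplace transform of a finite measure on $[0,\infty)$.

\item[(S)] (Stieltjes functions; see Schilling, Song and Vondra\v{c}ek, 2012, Chapter 7.) Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with $\im f(\theta)\leq0$ when $\im\theta>0$. Then $f(\theta)=c+\int_{[0,\infty)}(\lambda+\theta)^{-1}\tau(d\lambda)$ for a constant $c\geq0$ and a measure $\tau$.
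\end{description}

Neither the CM property nor convexity of the tail is preserved by convolution. The next lemma shows that they do hold for a geometric sum whose later terms are mixtures of residual lifetimes of the first. When all terms have the same distribution this is known; see Keilson (1978) and Shanthikumar (1988). Part (b) is of the same kind as the results of Brown (1980) and Hansen and Frenk (1991) on renewal functions. The induction in its proof goes back to Kaluza (1928); see Yu (2011).

\begin{lemma}\label{geo}
Let $D$ and $I$ be positive random variables such that, for some measure $\nu$ on $[0,\infty)$,
\begin{equation}\label{residual}
P(I>x)=\int P(D>x+y)\,\nu(dy),\qquad x\geq0 .
\end{equation}
Let $Z=D+I_1+\cdots+I_G$, where the $I_i$ are copies of $I$, $P(G=j)=q(1-q)^j$ for $j\geq0$ with $0<q<1$, and all these variables are independent.
\begin{description}
\item[(a)] If $D$ is CM, then $I$ and $Z$ are CM.
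\item[(b)] If $D$ is DFR, then $I$ is DFR and $P(Z>x)$ is convex on $[0,\infty)$.
\end{description}
\end{lemma}

\begin{proof}
(a) Let $\alpha$ be the mixing measure of $D$. By (\ref{residual}), $I$ is CM with mixing measure $w(\lambda)\alpha(d\lambda)$, where $w(\lambda)=\int e^{-\lambda y}\nu(dy)$ is decreasing. We have $Ee^{-\theta Z}=q\,d(\theta)/(1-r(\theta))$, where
\[
d(\theta)=\int\frac{\lambda}{\lambda+\theta}\,\alpha(d\lambda),\qquad
r(\theta)=(1-q)\int\frac{\lambda w(\lambda)}{\lambda+\theta}\,\alpha(d\lambda).
\]
Both functions are holomorphic on $\mathbb C\setminus(-\infty,0]$. There $r\neq1$, because $r<1$ on $(0,\infty)$ and $\im r\neq0$ off the real axis.

Let $\im\theta>0$. Then $\im d<0$. Using $\im[(\lambda+\bar\theta)(\mu+\theta)]=(\lambda-\mu)\im\theta$ and symmetrizing in $\lambda$ and $\mu$, we get
\[
\im(d\,\bar r)=\frac{(1-q)\im\theta}{2}\iint
\frac{\lambda\mu\,(\lambda-\mu)\,(w(\mu)-w(\lambda))}{|\lambda+\theta|^2\,|\mu+\theta|^2}\,
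\alpha(d\lambda)\alpha(d\mu)\geq0 .
\]
Therefore
\[
\im\frac{d}{1-r}=\frac{\im d-\im(d\,\bar r)}{|1-r|^2}\leq0,
\]
and (S) applies to $Ee^{-\theta Z}$. Letting $\theta\to\infty$ gives $c=0$. Letting $\theta\downarrow0$ shows that $\tau(\{0\})=0$ and that $\lambda^{-1}\tau(d\lambda)$ is a probability measure. So $Z$ is CM with this mixing measure.

(b) The tail of $I$ is log-convex by (\ref{residual}). Fix $\delta>0$, round $D$ and the $I_i$ up to multiples of $\delta$, and call the resulting sum $Z_\delta$. Put
\[
u_j=P(D>j\delta),\qquad a_j=u_{j-1}-u_j,\qquad b_j=q+(1-q)P(I>j\delta).
\]
The sequences $(u_j)$ and $(b_j)$ are log-convex, and $b_0=1$. The ratio $b_j/u_j$ is increasing, because $P(D>x+y)/P(D>x)$ is increasing in $x$.

Let $k_j=P(Z_\delta=j\delta)/q$, so that $k_0=0$, and let $\Delta_j=k_j-k_{j-1}$. Conditioning on the last term of the sum gives $k_j=a_j+\sum_{i=1}^{j-1}k_i(b_{j-i-1}-b_{j-i})$, that is,
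\[
a_j=\sum_{i=1}^j\Delta_i\,b_{j-i},\qquad j\geq1 .
\]
Fix $j\geq1$ and let $c=b_j/b_{j-1}$. Subtract $c$ times this equation from the one for $j+1$. The terms with $i=1$ cancel, and we obtain
\begin{equation}\label{kaluza}
\Delta_{j+1}=(a_{j+1}-ca_j)+\sum_{i=2}^j\Delta_i\,(c\,b_{j-i}-b_{j+1-i}).
\end{equation}
Log-convexity of $(u_j)$ gives $a_{j+1}\leq(u_j/u_{j-1})a_j$, and monotonicity of $b_j/u_j$ gives $u_j/u_{j-1}\leq c$. So the first term in (\ref{kaluza}) is nonpositive. Log-convexity of $(b_j)$ gives $c\,b_{j-i}\geq b_{j+1-i}$. By induction, $\Delta_j\leq0$ for all $j\geq2$.

Thus $P(Z_\delta>j\delta)$ is a convex sequence in $j\geq0$. Since $Z\leq Z_\delta\leq Z+(G+1)\delta$ and $Z$ has no atoms, the linear interpolations of these sequences converge to the tail of $Z$ as $\delta\downarrow0$. That tail is therefore convex.
\end{proof}

\section{Preemptive LCFS disciplines}

Interarrival times, batch sizes and service times form three independent i.i.d.\ sequences. The interarrival time satisfies $0<T<\infty$ and has distribution function $F$ and tail $\bar F$. The batch size $X$ takes values in $\{1,2,\ldots\}$. We call it geometric if $P(X>k)=\gamma^k$, $k\geq1$, for some $0\leq\gamma<1$; the value $\gamma=0$ gives $X\equiv1$. The service times $S$ and $S'$ are nonnegative, with finite positive means.

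The first batch arrives to an empty system. Customers are numbered $1,2,\ldots$ in order of arrival, consecutively within a batch, and the server works on the highest-numbered customer present. If an arrival and a service completion coincide, the arrival is handled first. In particular,
\begin{equation}\label{one}
P(M\leq1)=P(T>S)=E\bar F(S)\qquad\text{if }X\equiv1 .
\end{equation}
Stability is assumed only where stated, so $M$ may be infinite.

\subsection{LCFS preempt-resume}

Under this discipline no work is lost at a preemption. Up to and including Theorem \ref{main}, we assume that $T$ is DFR. Then $T$ has no atoms, and $P(T\leq\varepsilon)>0$ for every $\varepsilon>0$, so $P(S\geq T)>0$. There are thus arbitrarily long runs of interarrival times without a service completion, and the queue length almost surely exceeds every level at some time. In particular, whether $M\leq n$ is decided by an almost surely finite initial part of the input.

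Fix $m\geq0$, and call a busy period \emph{high} if the queue length exceeds $m$ during it. Start the queue at the beginning of an interarrival time with $a\geq0$ new customers. Let $Z(m,a)$ be the total idle time before the first high busy period. For $k\geq1$ with $P(X\geq k)>0$, define
\[
H_{m,k}(s)=\sum_{a\geq0}P(X=k+a\,|\,X\geq k)\,P(Z(m,a)>s),\qquad s\geq0 .
\]
These functions, computed for the queue with service time $S$, describe how $M$ depends on any one service time.

\begin{theorem}\label{char}
Fix $n$ and $j$. Let $\mathcal H$ be the history consisting of the arrival times of customers $1,\ldots,j$ and the service times of customers $1,\ldots,j-1$. Suppose that in this history customer $j$ is the $k$th of its batch, belongs to the first busy period, and brings the queue length to $n-m$, and that the queue length has not yet exceeded $n$. If customer $j$ has service time $s$ and all later service times are i.i.d.\ copies of $S$, then
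\[
P(M\leq n\,|\,\mathcal H)=EH_{m,k}(s+\zeta),
\]
where $\zeta\geq0$ is a random variable whose distribution depends on $\mathcal H$ but not on $s$.
\end{theorem}

\begin{proof}
The customers after $j$ are not affected by customers $1,\ldots,j$. They form a queue of their own, the \emph{upper queue}, which starts with the rest of the batch of customer $j$. Its idle time is spent first on customer $j$ and then on the earlier customers. Let $Z$ be its total idle time before its first high busy period. Then $Z$ does not depend on $s$, and its tail is $H_{m,k}$.

Before that busy period there are never more than $(n-m)+m=n$ customers in the system. If $Z\leq s$, then customer $j$ and the customers it found are present throughout the high busy period, and $M>n$.

On $\{Z>0\}$ the high busy period is opened by a new batch. Let $\omega$ be the whole input (batch sizes, service times and interarrival times) from that batch onwards. The upper queue regenerates whenever a batch finds it empty. Hence, given $Z>0$, the input $\omega$ is independent of $Z$; it is distributed as an ordinary input conditioned on its first busy period being high.

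Suppose now that $z=Z-s>0$. When the high busy period starts, customer $j$ has left, and an amount $z$ of service has been offered to the earlier customers. If $z$ exceeds the work they had remaining when $j$ arrived, then the first busy period is over and $M\leq n$. In every case, given $\mathcal H$, the pair $(z,\omega)$ determines whether $M\leq n$. Increasing $z$ with $\omega$ fixed leaves the further evolution of the upper queue unchanged, and can only bring forward the departures of the earlier customers. So the values $z>0$ for which $M\leq n$ form a half-line. Its left endpoint $\zeta\geq0$ is a function of $\mathcal H$ and $\omega$ alone.

Finally, $Z$ has no atoms in $(0,\infty)$. Indeed, a positive value of $Z$ equals, for some $i$, the time until the $i$th later batch minus the work brought to the upper queue before that batch. Each of these countably many variables has no atoms. Hence $\{M\leq n\}=\{Z>0,\ Z>s+\zeta\}$ up to a null set. The result follows, with $\zeta$ having its conditional distribution given $Z>0$. (If $P(Z>0)=0$, both sides vanish.)
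\end{proof}

\begin{corollary}\label{crit}
If (\ref{shift}) holds for every $H=H_{m,k}$, then $M'\leq_{st}M$. If the reverse of (\ref{shift}) holds for every $H=H_{m,k}$, then $M'\geq_{st}M$.
\end{corollary}

\begin{proof}
Let $M^{(j)}$ be the maximum when customers $1,\ldots,j$ have service times distributed as $S'$ and the others as $S$. Thus $M^{(0)}=M$. Systems $j-1$ and $j$ differ only in the service time of customer $j$. Condition on $\mathcal H$. If the first busy period has already ended, or the queue length has already exceeded $n$, that service time is irrelevant. Otherwise, by Theorem \ref{char}, the conditional probabilities that the maximum is at most $n$ are $EH_{m,k}(S+\zeta)$ and $EH_{m,k}(S'+\zeta)$, with $\zeta$ independent of $S$ and $S'$.

So $P(M^{(j)}\leq n)$ is increasing in $j$ under the first hypothesis, and decreasing under the second. Its limit is $P(M'\leq n)$, because the event $\{M'\leq n\}$ is decided by finitely many customers.
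\end{proof}

For geometric batches, Lemma \ref{geo} will give the shape of $H_{m,k}$. For arbitrary batches we use the following lemma.

\begin{lemma}\label{expo}
If $S$ is exponential and $T$ is a finite mixture of exponentials, then $P(Z(m,a)>s)$ is a nonnegative multiple of a CM tail, for all $m$ and $a$.
\end{lemma}

\begin{proof}
We may take $a\leq m$, since otherwise $Z(m,a)=0$. Let $\lambda_1<\cdots<\lambda_p$ be the rates in the mixture. Each interarrival time has a phase $i$, drawn at its start, and is then exponential with rate $\lambda_i$. Write $P_a$ and $E_a$ for the queue started with $a$ customers. Let $J$ be the phase at the first time the queue is empty, and $M$ the maximum queue length up to that time. Put $q=P(M>m)>0$, for the ordinary queue, and
\[
g_i=\sum_{a=1}^mP(X=a)P_a(M\leq m,\,J=i),\qquad
R_a(\theta)=E_a\Big[\frac{\lambda_J}{\lambda_J+\theta};\,M\leq m\Big].
\]
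Summing over the number of busy periods before the first high one, we get
\[
E[e^{-\theta Z(m,a)};\,Z(m,a)>0]=\frac{qR_a(\theta)}{1-r(\theta)},\qquad
r(\theta)=\sum_i\frac{g_i\lambda_i}{\lambda_i+\theta}.
\]
If $P(X\leq m)=0$, then $r=0$ and we are done. Otherwise all $g_i$ are positive, and $r(0)=1-q<1$. The equation $r(-\eta)=1$ then has $p$ simple roots, one in each of $(0,\lambda_1),(\lambda_1,\lambda_2),\ldots,(\lambda_{p-1},\lambda_p)$. The rational function $R_a/(1-r)$ vanishes at infinity and has removable singularities at the points $-\lambda_i$. Hence
\[
\frac{R_a(\theta)}{1-r(\theta)}=\sum_\eta\frac{R_a(-\eta)}{-r'(-\eta)}\,\frac1{\theta+\eta},
\qquad -r'(-\eta)=\sum_i\frac{g_i\lambda_i}{(\lambda_i-\eta)^2}>0 .
\]
It remains to fix a root $\eta$ and show that $\Gamma_a=R_a(-\eta)$ is positive for $0\leq a\leq m$.

Let $\phi_i=\lambda_i/(\lambda_i-\eta)$. Then $\Gamma_a=E_a[\phi_J;M\leq m]$, and
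\begin{equation}\label{norm}
\sum_{a=1}^mP(X=a)\Gamma_a=\sum_ig_i\phi_i=1 .
\end{equation}
Start the queue with $a+1$ customers, and kill it if its length exceeds $m+1$. The customer who is served last enters service in phase $i$ with probability $P_a(M\leq m,J=i)$. As a function of the service that this customer has received, the phase is a killed Markov chain with generator $Q_{il}=\lambda_i(g_l-\delta_{il})$. By (\ref{norm}), $(Q\phi)_i=\lambda_i(1-\phi_i)=-\eta\phi_i$. With $\ell=Ee^{-\eta S}>0$, it follows that
\begin{equation}\label{add}
E_{a+1}[\phi_J;M\leq m+1]=\ell\,\Gamma_a,\qquad0\leq a\leq m .
\end{equation}

For $a<m$, let $h_a$ be the $P_{a+1}$-probability that the queue length exceeds $m$ in the first busy period and equals $m+1$ when it first does so. This happens at an arrival epoch, and service times are exponential, so the queue then restarts under $P_{m+1}$. Split the left side of (\ref{add}) according to whether $M\leq m$ or $M=m+1$, and use (\ref{add}) with $a=m$ for the second part. This gives
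\[
\ell\,\Gamma_a=\Gamma_{a+1}+h_a\,\ell\,\Gamma_m,\qquad0\leq a<m .
\]
By backward induction, every $\Gamma_a$ is a positive multiple of $\Gamma_m$. By (\ref{norm}), they are all positive.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For $GI^X/G/1$ queues under the LCFS preempt-resume discipline, $M'\leq_{st}M$ in each of the following cases.
\begin{description}
\item[(a)] $X$ is geometric, $T$ is CM, and $S'\leq_{LT}S$.
\item[(b)] $X$ is geometric, $T$ is DFR, and $S'\leq_{icv}S$.
\item[(c)] $X$ is arbitrary, $T$ is CM, $S'\leq_{LT}S$, and at least one of $T$, $S$, $S'$ is exponential.
\end{description}
In each case the ordering hypothesis is satisfied if $S'\geq_{cx}S$.
\end{theorem}

\begin{proof}
Fix $m$ and $k$, and let $q=P(M>m)>0$.

(a) and (b). Given $X\geq k$, the number $X-k$ is zero with probability $1-\gamma$, and is otherwise distributed as $X$. If $q=1$, this gives $H_{m,k}=(1-\gamma)\bar F$, and (\ref{shift}) holds. Suppose that $q<1$, and let $I$ be the idle period following the first busy period, conditioned on $M\leq m$.

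Let $V_i$ be the workload just after the $i$th batch arrives. Let $B_i$ be the event that this batch belongs to the first busy period, and that the queue length has not exceeded $m$ up to and including its arrival. The next interarrival time is independent of $V_i$ and $B_i$, so
\[
(1-q)P(I>x)=\sum_{i\geq1}E[\bar F(V_i+x);\,B_i],\qquad x\geq0 .
\]
This is (\ref{residual}) with $D=T$. So Lemma \ref{geo} applies with $D=T$, and shows in particular that $I$ is CM in case (a) and DFR in case (b). The lemma therefore also applies when $D$ is a further copy $I_0$ of $I$, with $\nu$ the unit mass at $0$.

Busy cycles are i.i.d., and each is high with probability $q$. With $Y=I_1+\cdots+I_G$ as in the lemma, we obtain
\[
H_{m,k}(s)=(1-\gamma)P(T+Y>s)+\gamma(1-q)P(I_0+Y>s).
\]
Hence $H_{m,k}$ is a multiple of a CM tail in case (a), and is decreasing and convex in case (b). In both cases (\ref{shift}) holds, and Corollary \ref{crit} gives the result.

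(c) If $T$ is exponential with rate $\lambda$, then so is every idle period, independently of the past. Thus $H_{m,k}(s)=H_{m,k}(0)e^{-\lambda qs}$, and Corollary \ref{crit} applies. This recovers Theorem 3.4 of KNR.

Next let $T$ be a finite mixture of exponentials. If $S$ is exponential, use Lemma \ref{expo} and the first part of Corollary \ref{crit}. If $S'$ is exponential, exchange the roles of the two queues and use the second part.

A general CM distribution is a limit in total variation of finite mixtures, obtained by rounding the rate to finer and wider finite grids. The events $\{M\leq n\}$ and $\{M'\leq n\}$ are decided by almost surely finitely many interarrival times. Their probabilities therefore converge along the approximation, and the inequality is preserved.
\end{proof}

For the rest of this subsection, $X\equiv1$ and $T$ is arbitrary. The queue is called stable if $ES<ET$. In a stable queue, let $K(s)$ be the expected number of times that a customer with service time $s$ is preempted. Then
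\begin{equation}\label{K}
K(s)=\sum_{j\geq0}P(T+I_1+\cdots+I_j\leq s),
\end{equation}
where the $I_i$ are now the idle periods of i.i.d.\ unconditioned busy cycles, independent of $T$. Put $\sigma=EK(S)$. This is finite, since the expected number of customers in a busy period is finite.

\begin{lemma}\label{rate}
In a stable queue with $X\equiv1$, $P(M>n)^{1/n}\to\sigma$ as $n\to\infty$. Hence, for two such queues, $M'\leq_{st}M$ implies $\sigma'\leq\sigma$.
\end{lemma}

\begin{proof}
Define $K_m$ as in (\ref{K}), with the added requirement in the $j$th term that the first $j$ cycles have maxima at most $m$. The event $M>m+1$ occurs if and only if some preemption of customer 1 opens a sub-busy period with maximum above $m$. Decomposing according to the first such preemption gives
\begin{equation}\label{rec}
P(M>m+1)=P(M>m)\,EK_m(S).
\end{equation}
By monotone convergence $EK_m(S)\uparrow\sigma$. If $EK_0(S)=P(T\leq S)$ is positive, the claim follows. Otherwise $M\equiv1$ and $\sigma=0$.
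\end{proof}

\noindent\textbf{Remark.} Each customer is preempted $\sigma$ times on average, independently of the state that it finds. A busy period therefore contains on average $\sigma^j$ arrivals that find $j$ customers. This gives the geometric law $P(L\geq j)=\sigma^j$ of Fakinos (1981) and Yamazaki (1982) for the stationary number $L$ found by an arrival. So for stable queues with single arrivals, Theorem \ref{main} also gives $L'\leq_{st}L$. With Poisson arrivals $\sigma=ES/ET$, and variability has no effect on $L$ or on the decay rate of $P(M>n)$. With other CM arrivals it can reduce both, as Section 4 shows.

\medskip
The next theorem shows that the hypotheses of Theorem \ref{main}(a) are exact for single arrivals, and limits how far those of Theorem \ref{main}(b) could be relaxed. Let $U=\sum_{j\geq1}F^{*j}$ be the renewal function of the arrival process.

\begin{theorem}\label{converse}
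Consider the LCFS preempt-resume discipline with $X\equiv1$.
\begin{description}
\item[(a)] Fix $T$. Then $M'\leq_{st}M$ for all pairs of stable queues with $S'\leq_{LT}S$ if and only if $T$ is CM.
\item[(b)] Fix $T$. If $M'\leq_{st}M$ for all pairs of stable queues with $S'\geq_{cx}S$, then $F$ and $U$ are both concave on $[0,\infty)$.
\item[(c)] Fix $S$ and $S'$. Then $M'\leq_{st}M$ for every CM $T$ that makes both queues stable if and only if $S'\leq_{LT}S$. The same is true with DFR and $\leq_{icv}$ in place of CM and $\leq_{LT}$.
\end{description}
\end{theorem}

\begin{proof}
The ``if'' statements in (a) and (c) follow from Theorem \ref{main}. For the rest, note that by (\ref{one}), $M'\leq_{st}M$ implies
\begin{equation}\label{nec}
E\bar F(S')\geq E\bar F(S).
\end{equation}

(a) Fix $x\geq0$, $h>0$ and $k\geq1$, and let $N$ be binomial with parameters $k$ and $1/2$. Let $V'$ and $V$ be distributed as $x+hN$ given that $N$ is even and odd, respectively. For every function $f$,
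\[
Ef(V')-Ef(V)=2^{1-k}\sum_{i=0}^k(-1)^i\binom kif(x+ih).
\]
For $f(v)=e^{-\theta v}$ this equals $2^{1-k}e^{-\theta x}(1-e^{-\theta h})^k\geq0$, so $V'\leq_{LT}V$. Let $S'$ and $S$ equal $V'$ and $V$ with probability $\varepsilon$, and the constant $\varepsilon$ otherwise. Then $S'\leq_{LT}S$, and both queues are stable for small $\varepsilon$. By (\ref{nec}), $\bar F$ satisfies the hypothesis of (B). Since $\bar F(0)=1$ and $\bar F(\infty)=0$, $T$ is CM.

(b) Let $V'\geq0$ take two values and have mean $x$. Let $S=Bx$ and $S'=BV'$, where $B$ is an independent Bernoulli variable with mean $\varepsilon$. Then $S'\geq_{cx}S$, and both queues are stable for small $\varepsilon$. By (\ref{nec}), $EF(V')\leq F(x)$. Hence $F$ is concave.

In either queue, if the customer opening a cycle has $B=0$, then the idle period of that cycle is a whole interarrival time. In (\ref{K}) we get a lower bound by requiring all cycles to be of this kind. We get an upper bound by replacing the idle periods of the other cycles by zero. Thus
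\[
\sum_{j\geq1}(1-\varepsilon)^{j-1}F^{*j}(s)\leq K(s)\leq\frac{U(s)}{1-\varepsilon}.
\]
Since $K(0)=0$, it follows that $\sigma/\varepsilon\to U(x)$ and $\sigma'/\varepsilon\to EU(V')$ as $\varepsilon\downarrow0$. By Lemma \ref{rate}, $EU(V')\leq U(x)$. Hence $U$ is concave.

(c) In the CM case take $\bar F(x)=\frac12e^{-\theta x}+\frac12e^{-\varepsilon x}$. Both queues are stable for small $\varepsilon$, and letting $\varepsilon\downarrow0$ in (\ref{nec}) gives $Ee^{-\theta S'}\geq Ee^{-\theta S}$.

In the DFR case take $\bar F(x)=\exp\{-\varepsilon(x\wedge c)-\varepsilon^2x\}$. Again both queues are stable for small $\varepsilon$. We have $F(x)/\varepsilon\to x\wedge c$ as $\varepsilon\downarrow0$, and $F(x)/\varepsilon\leq c+x$ for $\varepsilon\leq1$. So (\ref{nec}) gives $E(S'\wedge c)\leq E(S\wedge c)$ for every $c>0$.
\end{proof}

\noindent\textbf{Remark.} Two questions are not settled here. The first is the exact class of interarrival times for the convex comparison. DFR is sufficient and concavity of $F$ and $U$ is necessary, but a concave renewal function does not imply DFR (Yu, 2011). The second is whether parts (a) and (b) of Theorem \ref{main} hold for every batch-size distribution.

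\subsection{LCFS preempt-repeat with resampling}

Under this discipline a preempted customer loses the service it has received, and draws an independent service time when it next reaches the server. The extension to renewal arrivals is much simpler here, and it allows arbitrary batches. Let $S_1,S_2,\ldots$ and $S_1',S_2',\ldots$ be i.i.d.\ copies of $S$ and $S'$.

\begin{theorem}\label{resample}
For $GI^X/G/1$ queues under LCFS preempt-repeat with resampling, $M'\leq_{st}M$ if
\begin{equation}\label{sums}
E\bar F(S_1'+\cdots+S_j')\geq E\bar F(S_1+\cdots+S_j)\qquad\text{for all }j\geq1 .
\end{equation}
This condition holds if $T$ is CM and $S'\leq_{LT}S$. It also holds if $F$ is concave on $[0,\infty)$ and $S'\leq_{icv}S$.
\end{theorem}

\begin{proof}
After each arrival epoch the server works through a new i.i.d.\ sequence of service times. Let $N_i$ be the number that it would complete in the $i$th interarrival time if it never ran out of customers. The $N_i$ are i.i.d., independent of the batch sizes $X_i$, and
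\[
P(N_i\geq j)=E\bar F(S_1+\cdots+S_j).
\]
The queue lengths just after arrival epochs satisfy $L_1=X_1$ and $L_{i+1}=L_i-N_i+X_{i+1}$, up to the first $i$ with $N_i\geq L_i$, when the busy period ends. Under (\ref{sums}) we can couple the queues so that they have the same batches and $N_i'\geq N_i$ for all $i$. Then $L_i'\leq L_i$ while the primed busy period lasts, and it contains no more batches than the other. So $M'\leq M$.

The last two statements follow by applying (\ref{shift}), with $H=\bar F$, to one summand at a time.
\end{proof}

For Poisson arrivals with rate $\lambda$, (\ref{sums}) reduces to $Ee^{-\lambda S'}\geq Ee^{-\lambda S}$, the condition in Theorem 3.6 of KNR. If the comparison is to hold for all ordered pairs and $X\equiv1$, neither class of interarrival times can be enlarged. This is because (\ref{one}) remains valid, and the proof of Theorem \ref{converse} obtained the CM property of $T$ and the concavity of $F$ from (\ref{nec}) alone.

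\subsection{LCFS preempt-repeat without resampling}

Under the third discipline a preempted customer starts again with its original service requirement. Here we take batch Poisson arrivals with rate $\lambda$.

Theorem 3.9 of KNR states that $S'\leq_{icv}S$ implies $M'\leq_{st}M$. Its proof takes $s\mapsto a/(ce^{\lambda s}+d)$ to be convex for all $a,c,d\geq0$ with $c+d>0$. However, for $a,c>0$ this function is strictly concave where $ce^{\lambda s}<d$. Their recursion, Corollary 3.8, is not affected. Put
\[
W=e^{\lambda S}-1,\qquad\psi(x)=E\frac1{1+xW},\qquad q_n=P(M>n).
\]
Given its service time, a customer is preempted a geometric number of times with mean $W$, and each preemption opens an independent busy period. The recursion can therefore be written as
\begin{equation}\label{norec}
1-q_n=\sum_{k=1}^nP(X=k)\prod_{i=1}^k\psi(q_{n-i}),\qquad q_0=1 .
\end{equation}

\begin{theorem}\label{without}
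Consider $M^X/G/1$ queues under LCFS preempt-repeat without resampling, and let $W'=e^{\lambda S'}-1$.
\begin{description}
\item[(a)] If $E(1+xW')^{-1}\geq E(1+xW)^{-1}$ for $0<x\leq1$, then $M'\leq_{st}M$.
\item[(b)] Let $X\equiv1$, let $S'\geq_{cx}S$ with different distributions, and let $Ee^{\lambda S'}<2$, so that both queues are stable. Then
\[
P(M'>1)<P(M>1)\qquad\text{and}\qquad\lim_{n\to\infty}\frac{P(M'>n)}{P(M>n)}=\infty .
\]
\end{description}
\end{theorem}

\begin{proof}
(a) Suppose that $q_i'\leq q_i$ for all $i<n$. Since $\psi$ is decreasing, $E(1+q_i'W')^{-1}\geq\psi(q_i')\geq\psi(q_i)$ for these $i$. Then (\ref{norec}) gives $q_n'\leq q_n$, and the result follows by induction.

(b) Take a coupling with $E[S'\,|\,S]=S$. Then $P(S'\neq S)>0$, and the strict form of Jensen's inequality gives $Ee^{-\lambda S'}>Ee^{-\lambda S}$ and $0<EW<EW'<1$. The first of these says that $q_1'<q_1$. By (\ref{norec}),
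\[
\frac{q_{n+1}}{q_n}=E\frac{W}{1+q_nW}\leq EW<1 .
\]
So $q_n\downarrow0$, and by monotone convergence $q_{n+1}/q_n\to EW$. In the same way $q_{n+1}'/q_n'\to EW'>EW$. Hence $q_n'/q_n\to\infty$.
\end{proof}

In the setting of (b), then, more variable service times increase the overflow probability of every sufficiently large buffer.

\section{Numerical Illustrations}

In all three examples $X\equiv1$.

\medskip
\noindent\textbf{Hyperexponential arrivals, preempt-resume.} Let $\bar F(x)=\frac12e^{-x}+\frac12e^{-3x}$. Let $S$ be exponential with rate $3c$ with probability $c$, and zero otherwise. The load is $1/2$ for every $c\in(0,1]$. Since $E(S-x)^+=\frac13e^{-3cx}$, the service time increases in the convex order as $c$ decreases.

The decay rate $\sigma$ is the probability that an arrival finds the server busy. The customers with positive service times form a $GI/M/1$ queue with interarrival transform $c\hat F/(1-(1-c)\hat F)$, where $\hat F(\theta)=Ee^{-\theta T}$. The usual root equation for that queue gives $\sigma=1-\theta/(3c)$, where $\theta$ is the positive solution of $\theta^2+(2-c)\theta=3c$.
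\begin{center}
\begin{tabular}{c|cccc}
$c$ & $1$ & $1/2$ & $1/4$ & $\downarrow0$\\\hline
$\sigma=\lim_n P(M>n)^{1/n}$ & $0.566$ & $0.543$ & $0.525$ & $0.500$
\end{tabular}
\end{center}
Here variability reduces $P(M>n)$ by a factor that is exponential in $n$. With Poisson arrivals at the same load, every entry would be $0.5$.

\medskip
\noindent\textbf{Uniform arrivals, preempt-resume.} Let $T$ be uniform on $(0,1)$. Then $F$ is concave, but $U(s)=e^s-1$ on $[0,1]$ is not. If $S\leq1/2$, then $P(M>1)=ES$, and $T-S$ has density $1$ on $(0,1/2)$. Hence $K_1(s)=e^s-1$ for $s\leq1/2$, and (\ref{rec}) gives
\[
P(M>2)=ES\cdot E(e^S-1).
\]
This is $0.071$ for $S\equiv1/4$, and $0.081$ when $S$ is equally likely to be $0$ or $1/2$. So the convex comparison fails, in line with Theorem \ref{converse}(b).

\medskip
\noindent\textbf{Poisson arrivals, preempt-repeat without resampling.} Let $\lambda=1$ and $S\equiv\log(3/2)$, and let $S'$ be equally likely to be $0$ or $2\log(3/2)$. Then $S'\geq_{cx}S$ and $Ee^{S'}=13/8<2$. Recursion (\ref{norec}) becomes $1/q_{n+1}=2/q_n+1$ and $1/q_{n+1}'=8/(5q_n')+2$, which gives the following exact values.
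\begin{center}
\begin{tabular}{c|cccc}
$n$ & $1$ & $2$ & $3$ & $4$\\\hline
$1/P(M>n)$ & $3$ & $7$ & $15$ & $31$\\
$1/P(M'>n)$ & $3.6$ & $7.76$ & $14.416$ & $25.0656$
\end{tabular}
\end{center}
The two tails cross between $n=2$ and $n=3$, illustrating Theorem \ref{without}(b).

\end{document}
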